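# A Short Proof of the Error Formula for Belief Propagation Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Ikeda, Tanaka, and Amari expressed the principal part of the error of the turbo decoder as a curvature term. We give a short proof of their formula. Each constituent decoder reproduces the equilibrium marginals exactly, and subtracting these identities from the error cancels all terms up to the second order except the cross terms. One application of the mean value theorem identifies what is left. The proof covers every equilibrium and any number of constituent decoders, and it bounds the remainder to the best possible order.

## 1 Introduction

Belief propagation (BP), of which turbo decoding is an instance, gives only approximate marginals on a loopy network. The main result of Ikeda, Tanaka, and Amari [3, Theorem 5] is a second order formula for the error of the turbo decoder. It was extended to more than two constituent decoders in [4, 9].

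The derivation in [3] expands the marginals in two sets of parameters and inverts the series up to the second order. It then evaluates the inverse at each decoder and at an auxiliary distribution, and converts the result back to marginals. The existence of the auxiliary distribution and the smallness of the displacements are left implicit. Later work describes the error exactly, by the loop series [1, 5, 8, 11] or by the corrections to expectation propagation [7]. These expansions are written in terms of the local distributions at the equilibrium. To recover the formula of [3] from them, one must still expand those distributions in the interactions, control the normalizing factor, and compute the curvature term in order to compare.

We prove the formula from two observations. First, the error is a finite difference of a single map, so the unwanted Taylor terms cancel without being computed. Second, each message is a weighted average, and the corresponding coefficient in the formula is the same average without the weight. Section 2 fixes the notation. Sections 3.1–3.3 contain the whole proof, which uses only elementary calculus. Section 3.4 is a supplement on the remainder.

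## 2 Information Geometrical Framework

### 2.1 Marginalization and BP Decoding

Let $\boldsymbol{x}\in\{-1,+1\}^N$. Let $c_0(\boldsymbol{x})$ be linear, and let $c_1(\boldsymbol{x}),\dots,c_K(\boldsymbol{x})$ be arbitrary real functions. For $\boldsymbol{\theta}\in\mathbb{R}^N$ and $\boldsymbol{v}\in\mathbb{R}^K$, put

$$
p(\boldsymbol{x};\boldsymbol{\theta},\boldsymbol{v})\propto\exp\Big(c_0(\boldsymbol{x})+\boldsymbol{\theta}\cdot\boldsymbol{x}+\sum_{r=1}^K v^r c_r(\boldsymbol{x})\Big),
\qquad
\boldsymbol{\eta}(\boldsymbol{\theta},\boldsymbol{v})\overset{\text{def}}{=}\sum_{\boldsymbol{x}}\boldsymbol{x}\,p(\boldsymbol{x};\boldsymbol{\theta},\boldsymbol{v}).
$$

MPM (maximization of the posterior marginals) decoding requires $\boldsymbol{\eta}_{MPM}=\boldsymbol{\eta}(\mathbf{0},\mathbf{1})$, where $\mathbf{1}=(1,\dots,1)^T$. The $r$-th constituent decoder handles only the case $\boldsymbol{v}=\boldsymbol{e}_r$, the $r$-th unit vector. An *equilibrium* of BP is a set of messages $\boldsymbol{\xi}_1^*,\dots,\boldsymbol{\xi}_K^*\in\mathbb{R}^N$ such that

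$$
\boldsymbol{\theta}^*=\sum_r\boldsymbol{\xi}_r^*,
\qquad
\boldsymbol{\eta}(\boldsymbol{\theta}^*-\boldsymbol{\xi}_r^*,\boldsymbol{e}_r)=\boldsymbol{\eta}(\boldsymbol{\theta}^*,\mathbf{0}),\quad r=1,\dots,K. \tag{1}
$$

The output of BP is $\boldsymbol{\eta}^*\overset{\text{def}}{=}\boldsymbol{\eta}(\boldsymbol{\theta}^*,\mathbf{0})$.

### 2.2 The Case of Turbo Decoding

For turbo codes on a binary symmetric channel with flipping probability $(1-\tanh\beta)/2$, we have $K=2$, $c_0=\beta\tilde{\boldsymbol{x}}\cdot\boldsymbol{x}$, and $c_r=\beta\tilde{\boldsymbol{y}}_r\cdot\boldsymbol{y}_r(\boldsymbol{x})$. Here $\boldsymbol{y}_r(\boldsymbol{x})$ is the $r$-th parity word, and tildes mark the received words. Since $\boldsymbol{\theta}^*-\boldsymbol{\xi}_1^*=\boldsymbol{\xi}_2^*$ and $\boldsymbol{\theta}^*-\boldsymbol{\xi}_2^*=\boldsymbol{\xi}_1^*$, eq.(1) is the pair of fixed point conditions (6), (7) of [3].

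### 2.3 The Error Formula

With all derivatives evaluated at $(\boldsymbol{\theta}^*,\mathbf{0})$, define the constants

$$
g_{ii}=\frac{\partial\eta_i}{\partial\theta^i}=1-(\eta_i^*)^2>0,\qquad
A_{ir}=\frac{\partial\eta_i}{\partial v^r},\qquad
a_r^i=\frac{A_{ir}}{g_{ii}}.
$$

The formula of [3] is

$$
\boldsymbol{\eta}_{MPM}\simeq\boldsymbol{\eta}^*+\frac12\sum_{r\ne s}B_rB_s\boldsymbol{\eta}(\boldsymbol{\theta}^*,\mathbf{0}),
\qquad
B_r\overset{\text{def}}{=}\frac{\partial}{\partial v^r}-\sum_k a_r^k\frac{\partial}{\partial\theta^k}. \tag{2}
$$

There, "$\simeq$" means that terms of the third order in $\boldsymbol{v}$ are dropped before setting $\boldsymbol{v}=\mathbf{1}$. Since $v^r$ occurs only in the product $v^rc_r$, the order in $\boldsymbol{v}$ is the order in the interactions. The precise claim is thus that the two sides differ by $O(\varepsilon^3)$, where

$$
\varepsilon\overset{\text{def}}{=}\max_{1\le r\le K}\|c_r\|,\qquad \|f\|\overset{\text{def}}{=}\max_{\boldsymbol{x}}|f(\boldsymbol{x})|.
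$$

Every $O(\cdot)$ below is a bound valid for all values of its argument, with a constant depending only on $N$ and $K$.

## 3 The Error of Belief Propagation Decoder

### 3.1 Equilibrium

Let $\langle\cdot\rangle$ be the expectation under $p(\boldsymbol{x};\boldsymbol{\theta}^*,\mathbf{0})$. The bits are independent under this distribution, because $c_0$ is linear. For functions $f,u$ of $\boldsymbol{x}$, define

$$
\langle f\rangle_u\overset{\text{def}}{=}\frac{\langle fe^u\rangle}{\langle e^u\rangle},
\qquad
\boldsymbol{m}(u)\overset{\text{def}}{=}\langle\boldsymbol{x}\rangle_u-\boldsymbol{\eta}^*.
$$

These definitions give

$$
\boldsymbol{\eta}(\boldsymbol{\theta},\boldsymbol{v})=\boldsymbol{\eta}^*+\boldsymbol{m}\Big((\boldsymbol{\theta}-\boldsymbol{\theta}^*)\cdot\boldsymbol{x}+\sum_r v^rc_r\Big). \tag{3}
$$

We subtract a linear function from $c_r$ in two ways:

$$
u_r\overset{\text{def}}{=}c_r-\boldsymbol{\xi}_r^*\cdot\boldsymbol{x},
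\qquad
b_r\overset{\text{def}}{=}c_r-\boldsymbol{a}_r\cdot\boldsymbol{x}.
$$

By eq.(3), $B_r$ differentiates $\boldsymbol{m}$ in the direction $b_r$. By eqs.(1) and (3),

$$
\boldsymbol{m}(u_r)=\mathbf{0}\quad(r=1,\dots,K),
\qquad
\boldsymbol{m}\Big(\sum_r u_r\Big)=\boldsymbol{\eta}_{MPM}-\boldsymbol{\eta}^*. \tag{4}
$$

Finally, the derivative of $u\mapsto\langle f\rangle_u$ in a direction $h$ is the covariance

$$
\langle fh\rangle_u-\langle f\rangle_u\langle h\rangle_u. \tag{5}
$$

Repeating this rule, the derivative in directions $h_1,\dots,h_n$ is a signed sum of products of averages. For $n\le3$ it is therefore $O(\|f\|\|h_1\|\cdots\|h_n\|)$, uniformly in $u$.

### 3.2 Messages as Weighted Averages

Put $\nabla_if=\frac12\big(f|_{x_i=+1}-f|_{x_i=-1}\big)$. Neither $\nabla_if$ nor $f-x_i\nabla_if$ depends on $x_i$, so independence gives

$$
\langle(x_i-\eta_i^*)f\rangle=g_{ii}\langle\nabla_if\rangle. \tag{6}
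$$

For $f=c_r$, the left side is $A_{ir}$, by eqs.(3) and (5). For $f=e^{u_r}$, the left side is $0$, by eq.(4). Moreover, the mean value theorem gives

$$
\nabla_ie^{u_r}=e^{w}\,\nabla_iu_r=e^{w}\,(\nabla_ic_r-\xi_r^{i,*}),
$$

where $w=w_{ir}(\boldsymbol{x})$ lies between two values of $u_r$, so that $\|w\|\le\|u_r\|$. The two cases of eq.(6) therefore read

$$
a_r^i=\langle\nabla_ic_r\rangle,
\qquad
\xi_r^{i,*}=\langle\nabla_ic_r\rangle_w. \tag{7}
$$

Both are averages of a function bounded by $\varepsilon$. Hence $u_r$, $b_r$, and $w$ are $O(\varepsilon)$. By eq.(5), the two averages differ by $O(\varepsilon\|w\|)=O(\varepsilon^2)$. Thus

$$
u_r,\,b_r=O(\varepsilon),\qquad u_r-b_r=O(\varepsilon^2). \tag{8}
$$

### 3.3 Perturbation Analysis

Taylor's theorem and the derivative bounds of Section 3.1 give

$$
\boldsymbol{m}(u)=L(u)+\tfrac12Q(u,u)+O(\|u\|^3), \tag{9}
$$

where $L$ is linear and $Q(u,h)=O(\|u\|\|h\|)$ is the second derivative of $\boldsymbol{m}$ at $0$. We now subtract the zeros $\boldsymbol{m}(u_r)$ from the error in eq.(4). The linear terms and the diagonal quadratic terms cancel, and eq.(8) gives

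$$
\begin{aligned}
\boldsymbol{\eta}_{MPM}-\boldsymbol{\eta}^*
&=\boldsymbol{m}\Big(\sum_ru_r\Big)-\sum_r\boldsymbol{m}(u_r)\\
&=\frac12\sum_{r\ne s}Q(u_r,u_s)+O(\varepsilon^3)
=\frac12\sum_{r\ne s}Q(b_r,b_s)+O(\varepsilon^3).
\end{aligned} \tag{10}
$$

Since $B_r$ is the derivative in the direction $b_r$, we have $Q(b_r,b_s)=B_rB_s\boldsymbol{\eta}(\boldsymbol{\theta}^*,\mathbf{0})$. This proves the following theorem, whose case $K=2$ is Theorem 5 of [3].

**Theorem 1.** *At every equilibrium of the BP decoder,*

$$
\boldsymbol{\eta}_{MPM}=\boldsymbol{\eta}^*+\frac12\sum_{r\ne s}B_rB_s\boldsymbol{\eta}(\boldsymbol{\theta}^*,\mathbf{0})+\boldsymbol{R},
\qquad \max_i|R_i|\le C\varepsilon^3,
$$

*where $C$ depends only on $N$ and $K$.* $\square$

### 3.4 Size of the Remainder

The exponent $3$ cannot be improved. Take $N=3$, $K=2$, $c_0=0$, $c_1=\beta(z_1+z_2)$, and $c_2=\beta z_3$, with the parity bits

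$$
z_1=x_1x_2,\qquad z_2=x_2x_3,\qquad z_3=x_1x_2x_3.
$$

Then $\varepsilon=2\beta$ and $\boldsymbol{x}=(z_2z_3,\,z_1z_2z_3,\,z_1z_3)^T$. The $z_j$ are independent under $p(\boldsymbol{x};\mathbf{0},\boldsymbol{v})$, so

$$
\boldsymbol{\eta}(\mathbf{0},\boldsymbol{v})=\tau_1\tau_2\,(1,\tau_1,1)^T,\qquad \tau_r=\tanh(\beta v^r).
$$

Hence $\boldsymbol{\xi}_1^*=\boldsymbol{\xi}_2^*=\mathbf{0}$ is an equilibrium, with $\boldsymbol{\eta}^*=\mathbf{0}$ and $A_{ir}=0$. The correction in eq.(2) is $\beta^2(1,0,1)^T$, and $R_2=\tanh^3\beta$.

The same proof gives an absolute constant if the interactions are measured bit by bit. Let $\operatorname{osc}f=\max f-\min f$, and define

$$
\delta_r=\sum_i\operatorname{osc}\nabla_ic_r,\qquad \delta=\sum_r\delta_r.
$$

**Theorem 2.** *For all $N$ and $K$, and at every equilibrium, $\max_i|R_i|\le\frac43\delta^3$.*

*Proof.* Under any distribution, the standard deviation of $f$ is at most $\frac12\operatorname{osc}f$. Flipping one bit at a time shows $\operatorname{osc}f\le2\sum_i\|\nabla_if\|$. By eq.(7), the oscillations of $u_r$ and $b_r$, and hence that of $w$, are at most $2\delta_r$. Integrating the covariance (5) from $0$ to $w$ gives $|\xi_r^{i,*}-a_r^i|\le\frac12\delta_r\operatorname{osc}\nabla_ic_r$. Therefore $\operatorname{osc}(u_r-b_r)\le\delta_r^2$.

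Let a bar denote centering under the expectation in use. Differentiating eq.(5) gives

$$
Q_i(u,h)=\langle\bar x_i\bar u\bar h\rangle,
\qquad
\frac{d^3}{dt^3}\langle x_i\rangle_{tu}=\big\langle\bar x_i\bar u\,\big(\bar u^2-3\langle\bar u^2\rangle_{tu}\big)\big\rangle_{tu}.
$$

Here $|\bar x_i|\le2$ and $|\bar u^2-3\langle\bar u^2\rangle_{tu}|\le(\operatorname{osc}u)^2$. By the Cauchy–Schwarz inequality, the two quantities are at most $\frac12\operatorname{osc}u\operatorname{osc}h$ and $\frac12(\operatorname{osc}u)^3$ in absolute value. In particular, each component of the remainder in eq.(9) is at most $\frac1{12}(\operatorname{osc}u)^3$. Adding the errors of the two steps in eq.(10),

$$
|R_i|\le\frac23\Big(\delta^3+\sum_r\delta_r^3\Big)+\sum_{r\ne s}\delta_r^2\delta_s\le\frac43\delta^3. \qquad\square
$$

## 4 Discussion

The geometry of [3] explains why the proof is short. The equation $\boldsymbol{m}(u)=\mathbf{0}$ describes the equimarginal submanifold $M(\boldsymbol{\theta}^*)$, and the linear span of the $u_r$ describes the $e$–flat submanifold $E(\boldsymbol{\theta}^*)$. The original derivation moves along $M(\boldsymbol{\theta}^*)$, which is given only implicitly in natural parameters and has to be solved for. We stay on $E(\boldsymbol{\theta}^*)$. For $K=2$, the BP solution, the two decoders, and the posterior are the corners $0$, $u_1$, $u_2$, $u_1+u_2$ of a parallelogram there, and the error is the mixed difference of $\boldsymbol{m}$ over it. Theorem 1 needs no series inversion, auxiliary distribution, or sum over loops, and it never uses the explicit form of $Q$.

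Several ingredients have earlier sources, although each was proved above. Equation (4) restates Theorem 2 of [3], and it is a form of the reparameterization property of BP [10]. The vanishing of the contributions of single factors underlies the expansions in [7, 8]. The closest precedent for the subtraction in eq.(10) is the cluster-cumulant expansion of Welling, Gelfand, and Ihler [12], which applies inclusion–exclusion over factors to the log partition function. Equation (6) is the Margulis–Russo identity (see [6]), and bounding a message by the strength of its factor is a familiar idea [2]. The contribution here is the derivation of the error formula, with its remainder, from eqs.(7) and (10).

The theorems assume neither uniqueness nor stability of the equilibrium, and they hold for interactions of any size. They are informative, however, only when the interactions are weak. This limitation belongs to the formula itself: in the example of Section 3.4, the correction grows like $\beta^2$ while the true error stays bounded. Estimates for long codes at practical noise levels will have to use the structure of the code.
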